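# A Short Correctness Proof for Symbolic Optimization with SMT Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

The SYMBA algorithm of Li, Albarghouthi, Kincaid, Gurfinkel and Chechik maximizes linear objectives over a negation-free formula of non-strict linear real inequalities, using an SMT solver as a black box. Its main theorem characterizes unbounded objectives by a condition on two models and the constraints that are tight at them.

In this paper, we give a shorter, self-contained proof of that theorem. One direction is a single ratio test along a ray. The other is a pigeonhole lemma that uses no geometry and holds for any set of points. Applied to the points that SYMBA samples, the same lemma shows that every fair execution terminates, for any finite set of objectives, with no distinction between bounded and unbounded ones.

**Keywords** optimization; satisfiability modulo theories; unboundedness; termination

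## 1. Introduction

An SMT solver can improve a solution to an optimization problem when it is asked for a model with a larger objective value. Over the reals, repeating this query is not enough. The answers may approach the optimum without reaching it, or they may grow forever.

SYMBA [4] overcomes both problems for negation-free formulas over non-strict linear inequalities. It tracks the *boundary class* of a model, which records the inequalities that hold there with equality. The main theorem of Li et al. [4, Thm. 1] says that an objective is unbounded exactly when it can be increased within one class, to a value that no model in a strictly larger class reaches. Their proof goes through an auxiliary lemma on convex polyhedra and a case analysis of the classes on which the objective is bounded. Termination needs a second lemma and another case analysis.

***One Lemma, Two Uses*** Call a point of a set $S$ *extremal* if no point of $S$ that is at least as good has a strictly larger class. If the objective has no maximum on a nonempty set $S$, then counting yields two extremal points with the same class and different values. When $S$ is the set of all models, this pair is the one the main theorem asks for. When $S$ is the set of models sampled by a non-terminating execution, the pair shows that the execution is unfair. Geometry is needed only to check that such a pair of models certifies unboundedness.

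***Contributions*** For negation-free formulas over non-strict linear real inequalities, we give:

- A proof of both directions of the main theorem of [4], from one counting lemma and one ratio test. It assumes no result from [4] or from linear programming.
- A one-paragraph proof, from the same lemma, that fair executions terminate for any finite set of objectives.

The algorithm and the theorems are due to Li et al. The ratio test and the choice of a point with as many tight constraints as possible are classical (see Sec. 5). Our contribution is the simpler argument obtained by making that choice in an arbitrary set.

***Organization*** Sec. 2 illustrates the argument. Sec. 3 contains the definitions and all proofs. Sec. 4 compares these proofs with the original ones, Sec. 5 discusses related work, and Sec. 6 concludes.

## 2. The Proof by Example

Let the objective be $t = x$, and let

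$$\varphi \equiv y \geqslant 0 \wedge (x+y \leqslant 4 \vee y \leqslant 1).$$

The boundaries are the lines $y=0$, $y=1$ and $x+y=4$.

***A Ray That Leaves*** The models $(0,2)$ and $(1,2)$ lie on no boundary. The ray from the first through the second eventually leaves $\varphi$. To do so it must falsify an atom, here $x+y\leqslant 4$. The last point at which that atom holds, $(2,2)$, is still a model, and it lies on a new boundary. In the same way, any such ray that leaves $\varphi$ exposes a model with a larger class.

***Two Extremal Points*** The ray from $(1,0)$ through $(2,0)$ stays inside $\varphi$. Even so, this pair fails SYMBA's test, because the better model $(4,0)$ has a larger class. We therefore look only at extremal models, such as $(5,0), (6,0), (7,0),\ldots$. Extremal models take infinitely many values of $t$ and fall into finitely many classes. Any two with the same class and different values pass the test.

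## 3. Correctness of SYMBA

### 3.1 Definitions

***Formulas*** An *atom* is an inequality $a(x)\leqslant b$, where $a$ is a linear form on $\mathbb{R}^n$ and $b\in\mathbb{R}$. The language $\mathcal{L}$ consists of the formulas built from atoms, *true* and *false* by $\wedge$ and $\vee$. Fix $\varphi\in\mathcal{L}$. From now on, "atom" means an atom of $\varphi$. A *model* is a point that satisfies $\varphi$, and $[\![\varphi]\!]$ is the set of models. Since $\varphi$ has no negations, it is *monotone*: if $p$ is a model and $q$ satisfies every atom that $p$ satisfies, then $q$ is a model.

***Boundary Classes*** Let $\mathcal{E}(\varphi)$ be the set of equalities $a(x)=b$ for which $a(x)\leqslant b$ is an atom. The *class* of a point $p$ is

$$[p]=\{e\in\mathcal{E}(\varphi)\mid p\models e\}.$$

As $\mathcal{E}(\varphi)$ is finite, there are finitely many classes.

***Optimal Solutions*** An *objective* is a linear form $t$. Its optimal value is $\mathsf{opt}(t)=\sup\{t(p)\mid p\models\varphi\}$, and $t$ is *unbounded* if $\mathsf{opt}(t)=\infty$. We take the supremum and the maximum of the empty set to be $-\infty$.

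***Extremal Points*** Given an objective $t$ and a set $S$ of points, we call $p\in S$ *extremal in $S$* if no $q\in S$ satisfies both $t(p)\leqslant t(q)$ and $[p]\subsetneq[q]$.

### 3.2 SYMBA Formalized

We restate the rules of [4]. They are needed for Thms. 2 and 3 only.

Let $T$ be a finite set of objectives. A state consists of a finite set $M$ of models and bounds $U[t]$ and $O[t]$ for each $t\in T$. Initially $M=\emptyset$, $U[t]=-\infty$ and $O[t]=\infty$. To *record* a model $p$ is to add it to $M$ and to replace $U[t]$ by $\max(U[t],t(p))$ for every $t\in T$. In the rules below, $p_1\in M$ and $t\in T$.

- **GLOBALPUSH.** If some model $p$ has $t(p)>U[t]$ for some $t\in T$, record such a $p$.
- **UNBOUNDED$(p_1,t)$.** If some $p_2$ that is extremal in $[\![\varphi]\!]$ has $t(p_1)<t(p_2)$ and $[p_1]=[p_2]$, set $U[t]$ to $\infty$.
- **UNBOUNDED-FAIL$(p_1,t)$.** If some models $p_2,p_3$ have $t(p_1)<t(p_2)\leqslant t(p_3)$ and $[p_1]=[p_2]\subsetneq[p_3]$, record such a $p_3$.
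- **BOUNDED$(t)$.** Let $m=\max_{p\in M}t(p)$. If $\varphi\Rightarrow t\leqslant m$, replace $O[t]$ by $\min(O[t],m)$.

By inspection of the rules,

$$U[t]=\max_{p\in M}t(p)\ \text{ until UNBOUNDED fires for } t,\ \text{ and } U[t]=\infty \text{ afterwards.}\tag{1}$$

### 3.3 Soundness

We begin with the counting lemma.

**Lemma 1.** *Let $S$ be a nonempty set of points on which $t$ has no maximum. Then there are $p_1,p_2$, both extremal in $S$, with $t(p_1)<t(p_2)$ and $[p_1]=[p_2]$.*

*Proof.* Given $p\in S$, choose among the points $q\in S$ with $t(q)\geqslant t(p)$ one whose class has the most elements. This point is extremal in $S$. Hence $t$ takes infinitely many values on extremal points, since otherwise the greatest of those values would be its maximum on $S$. There are finitely many classes, so two extremal points with different values have the same class. □

We can now prove the main theorem.

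**Theorem 1** ([4, Thm. 1]). *Let $\varphi\in\mathcal{L}$ and let $t$ be a linear objective. Then $t$ is unbounded if and only if $\varphi$ has models $p_1,p_2$ for which*

1. $t(p_1)<t(p_2)$,
2. $[p_1]=[p_2]$, *and*
3. *no model $p_3$ has $t(p_2)\leqslant t(p_3)$ and $[p_2]\subsetneq[p_3]$.*

*Proof.* ($\Leftarrow$) Consider the ray $r(\lambda)=p_2+\lambda(p_2-p_1)$, $\lambda\geqslant0$. By condition 1, $t$ increases without bound along it. By condition 2, every equality in $[p_2]$ holds on all of it. By monotonicity, it suffices to show that every atom true at $p_2$ stays true on the whole ray.

Suppose not. An atom $a(x)\leqslant b$ that is true at $p_2$ and fails later holds exactly for $\lambda$ in some interval $[0,\lambda_0]$, with equality at $\lambda_0$, because $a(r(\lambda))$ is affine in $\lambda$. Take such an atom with the least $\lambda_0$, and let $p_3=r(\lambda_0)$. Every atom true at $p_2$ is still true at $p_3$, so $p_3$ is a model. As it lies on the ray, $t(p_2)\leqslant t(p_3)$ and $[p_2]\subseteq[p_3]$. The equality $a(x)=b$ belongs to $[p_3]$. It does not belong to $[p_2]$, since it fails somewhere on the ray. This contradicts condition 3.

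($\Rightarrow$) Apply Lemma 1 to $S=[\![\varphi]\!]$. Condition 3 says that $p_2$ is extremal in this set. □

Soundness of the algorithm follows as in [4].

**Theorem 2** ([4, Thm. 2]). *Let $\varphi\in\mathcal{L}$. In every reachable state, $U[t]\leqslant\mathsf{opt}(t)\leqslant O[t]$ for all $t\in T$. If GLOBALPUSH is inapplicable in that state, then $U[t]=\mathsf{opt}(t)$ for all $t\in T$.*

*Proof.* The set $M$ contains only models, and by Thm. 1, UNBOUNDED fires only for unbounded objectives. So (1) gives $U[t]\leqslant\mathsf{opt}(t)$. The premise of BOUNDED preserves $\mathsf{opt}(t)\leqslant O[t]$. If GLOBALPUSH is inapplicable, then $t(p)\leqslant U[t]$ for every model $p$, so $\mathsf{opt}(t)\leqslant U[t]$. □

### 3.4 Termination

An execution follows an infinite schedule of actions, each of which is a rule together with its parameters. If the premise of an action holds, it fires, with an arbitrary choice of witnesses. Otherwise the state is unchanged. The execution *terminates* when it reaches a state in which GLOBALPUSH is inapplicable. It is *fair* if

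1. GLOBALPUSH is scheduled infinitely often, and
2. for every recorded point $p$ and every $t\in T$, both UNBOUNDED$(p,t)$ and UNBOUNDED-FAIL$(p,t)$ are scheduled after $p$ enters $M$.

This is the fairness condition of [4], imposed for each objective.

**Theorem 3** ([4, Thm. 3]). *For $\varphi\in\mathcal{L}$ and a finite set $T$ of linear objectives, every fair execution terminates.*

*Proof.* Otherwise GLOBALPUSH fires infinitely often, so for some $t\in T$ the bound $U[t]$ strictly increases infinitely often. By (1), UNBOUNDED never fires for $t$, and $t$ has no maximum on the nonempty set $S$ of all points ever recorded. Take $p_1,p_2\in S$ from Lemma 1. If $p_2$ is extremal in $[\![\varphi]\!]$, the premise of UNBOUNDED$(p_1,t)$ holds. If not, the premise of UNBOUNDED-FAIL$(p_1,t)$ holds. Neither premise depends on the state once $p_1\in M$, so by fairness one of the two actions fires, and it must be UNBOUNDED-FAIL. It records a point $p_3\in S$ with $t(p_1)<t(p_3)$ and $[p_1]\subsetneq[p_3]$. This contradicts the extremality of $p_1$ in $S$. □

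By Thms. 2 and 3, a fair execution computes every optimal value. By (1), each finite optimal value is attained by a model in $M$.

***Combinations of Theories*** Li et al. state their theorems for $\mathcal{L}$ and remark that a disjoint theory may be added. The proofs above carry over when the literals of that theory mention none of the real variables. Classes are then defined by the arithmetic atoms, and the non-arithmetic part of $p_2$ is held fixed along the ray.

Some such restriction is necessary. For an uninterpreted function $f$, all models of $x-y\leqslant0\wedge f(x)\neq f(y)$ have the empty class. The conditions of Thm. 1 can therefore be met for $t=x-y$, although this objective is bounded.

## 4. Comparison with the Original Proofs

We compare with the published proofs in [4]. SYMBA is also presented in Li's thesis [3], and we know of no independent proof of these theorems.

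***Thm. 1, ($\Leftarrow$)*** The ray is the one used in [4]. There, a distant point is chosen on it, together with a convex polyhedron inside $\varphi$ that contains $p_2$. An auxiliary result [4, Lemma 2] places the distant point in the polyhedron. Its proof writes the polyhedron in matrix form and repairs violated inequalities one at a time by convex combinations. We walk forward from $p_2$ and stop at the first atom about to fail. This removes the polyhedron, the iteration and the auxiliary lemma.

***Thm. 1, ($\Rightarrow$)*** The original proof selects a maximal class on which $t$ is unbounded and bounds $t$ over all larger classes. It then treats three cases, in the last of which the two models are chosen again. Lemma 1 needs no bounds and no cases, and it never asks on which classes $t$ is unbounded.

***Thm. 3*** The original proof, written for one objective, also rests on the finiteness of the set of classes. It introduces chains of samples called $k$-sequences and shows that, for a bounded objective, each ends at a maximizer for its class [4, Lemma 1]. It then treats bounded and unbounded objectives separately. Our Lemma 1 assumes only that there is no maximum, which covers both convergence to a limit and divergence to infinity. So termination needs no further lemma and no geometry.

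## 5. Related Work

***Linear Programming*** The step to the first blocking constraint in Thm. 1 is the ratio test of the simplex method; see, e.g., Forsgren and Wright [2, Def. 2.2]. Li et al. themselves note the analogy between their rule and the simplex method.

Passing to a point that is at least as good and has as many tight constraints as possible is a textbook way to prove that a feasible, bounded linear program has an optimal basic solution. Matoušek and Gärtner [5, Sec. 4.2] make this extremal choice, and Forsgren and Wright [2, Lemma 4.4] give an iterative version. The first step of Lemma 1 is borrowed from these arguments. They go on to show, by linear algebra, that the chosen point is a vertex, and then count vertices. We count classes directly, which lets the lemma apply to a non-convex set of models and to the samples of an execution.

***Optimization in SMT*** Sebastiani and Tomasi [6] reduce optimization of a linear cost to optimization over finitely many truth assignments, and combine an SMT solver with a minimization procedure. Tsiskaridze, Barrett and Tinelli [7] give a theory-independent calculus for optimization with respect to partial orders. These works analyze different procedures, and our proofs do not use their results.

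## 6. Conclusions and Future Work

For negation-free formulas over non-strict linear real inequalities, the correctness of SYMBA under fair scheduling follows from one pigeonhole lemma and one ratio test. Lemma 1 and Thm. 3 use only that objectives are real-valued and that classes are subsets of a fixed finite set. To carry the algorithm to another theory, it would therefore suffice to find such classes for which the solver can decide the premises of the rules and the ($\Leftarrow$) direction of Thm. 1 holds. We leave the search for them to future work.

## References

[1] G. B. Dantzig. *Linear Programming and Extensions*. Princeton University Press, 1963. (The classical account of the simplex method and its ratio test.)

[2] A. Forsgren and M. H. Wright. An Elementary Proof of Linear Programming Optimality Conditions without Using Farkas' Lemma. arXiv:1407.1240, 2014.

[3] Y. Li. *Symbolic Abstraction with SMT Solvers*. Master's thesis, University of Toronto, 2013.

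[4] Y. Li, A. Albarghouthi, Z. Kincaid, A. Gurfinkel, and M. Chechik. Symbolic Optimization with SMT Solvers. In *Proc. of POPL'14*, 2014. doi:10.1145/2535838.2535857.

[5] J. Matoušek and B. Gärtner. *Understanding and Using Linear Programming*. Springer, 2007.

[6] R. Sebastiani and S. Tomasi. Optimization Modulo Theories with Linear Rational Costs. arXiv:1410.6039, 2014.

[7] N. Tsiskaridze, C. Barrett, and C. Tinelli. Generalized Optimization Modulo Theories. arXiv:2404.16122, 2024.
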